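# Data-regularized operator learning without stability: sharp rates for nonlinear Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-regularized operator learning (DaROL) trains a network on reconstructions computed by a classical regularization method. Its error theory needs a Lipschitz regularized inverse, and so leaves out Tikhonov regularization of nonlinear problems, whose minimizers jump. We determine whether, and how fast, this discontinuous map can be learned. With a fixed quadratic penalty there is no uniform rate, even for smooth forward maps in the plane. After one Gaussian linear term is added to the penalty, which for a quadratic penalty only moves the initial guess, the map is learnable for every continuous forward map. If the measurements have $d\ge2$ degrees of freedom, an explicit ReLU network built from $n$ samples has mean error $O(n^{-1/d})$, as for a Lipschitz target, and mean squared error $O(n^{-2/(d+1)})$. Both rates, and the tail bound behind them, are minimax optimal. No injectivity, stability, convexity or density assumption is used, and the parameter space enters only through its Gaussian width.

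## 1 Introduction

An inverse problem asks for a parameter $a$, such as a coefficient of a PDE, from a noisy measurement $m$ of $f(a)$. The forward map $f$ is usually nonlinear, and with finitely many measurements it is rarely injective. Tikhonov regularization replaces $f^{-1}$ by the map that sends $m$ to a minimizer of
$$\tfrac12\|f(a)-m\|^2+\lambda\mathcal R(a).\tag{1}$$

Chen, Wang and Yang [1] proposed to compute regularized reconstructions offline and to train a network on them. They bound the learning error of this DaROL method by way of Lipschitz continuity of the regularized inverse. They treat two cases: the LASSO for linear $f$, and the Bayesian conditional mean for nonlinear $f$.

This route is closed for (1) with nonlinear $f$, because the minimizer jumps when two local minima exchange their order. For a general $f$ the jumps can be infinitely many and arbitrarily irregular. We ask: *do Tikhonov regularized data still suffice to learn the regularized inverse, and at what rate?*

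Existing theory mostly avoids the jumps. One line of work restricts the problem until its inverse is Lipschitz [2]; see the survey [3]. Another learns the forward map instead [4, 5], since continuous surrogates cannot approximate a discontinuous inverse uniformly [5]. In parametric optimization, Hauser [6] retrieves and adapts stored solutions, and controls the objective value under nondegeneracy conditions. Pan et al. [7] bound the number of stored solutions needed for convex problems. Henrion, Korda and Lasserre [8] model discontinuous functions as minimizers of polynomials.

The closest quantitative result comes from online learning. Agarwal, Gonen and Hazan [9] and Suggala and Netrapalli [10] showed that a random linear term makes a nonconvex minimizer Lipschitz *in expectation*; see [11] for an analysis of their algorithm using Gaussian width. For Lipschitz $f$, the estimate of [10] and nearest-neighbor prediction give mean error $O(n^{-1/d})$, with a constant polynomial in the dimension of $a$. For the squared loss of DaROL, that argument also gives only $n^{-1/d}$.

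We use the same kind of perturbation, drawn once for the whole data set, and find the optimal rate. The main step is a packing argument that counts the large errors a list of stored reconstructions can make.

**Main Contributions.**

- **Failure for a fixed penalty.** With $\mathcal R(a)=\frac12\|a\|^2$, the worst-case learning error over smooth forward maps does not tend to zero (Theorem 1).
- **Learning error for a tilted penalty.** For every continuous $f$, an explicit network has learning error $O(n^{-2/(d+1)})$ (Theorem 3). Up to logarithms, this holds for almost every fixed initial guess (Corollary 1). It also holds, up to logarithms, for a learner that never sees a value of $f$ (Theorem 4).
- **Optimality.** The tail bound behind this rate is sharp in the sample size, the error level and the size of the tilt (Theorem 5).

**Organization.** Section 2 describes the data and the network. Section 3 states the error bounds. The proofs are in the Appendix.

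**Notations.** Vectors carry the Euclidean norm and matrices the operator norm. Coordinates of $m$, $y$ and $\xi$ are written as superscripts. The closed unit ball of $\mathbb R^d$ is $\mathbb B$, Lebesgue measure is $|\cdot|$, and $\sigma(t)=\max\{t,0\}$. The letter $C$ denotes absolute constants.

## 2 DaROL for nonlinear Tikhonov regularization

### 2.1 Preliminaries

**Assumption 1.**

(i) $\mathcal A\subset\mathbb R^{d_a}$ is compact, with diameter $D>0$. The maps $f:\mathcal A\to\mathbb R^{d_m}$ and $\mathcal R:\mathcal A\to\mathbb R$ are continuous, and $\|f\|\le r_f$ with $r_f>0$.

(ii) For some $d\ge2$, the measurement is $m=\psi(u)$, where $u$ has an arbitrary law $\mu$ on $\mathbb B$. The map $\psi:\mathbb B\to\mathbb R^{d_m}$ is $C^1$. Its derivative has norm and Lipschitz constant at most $r_{\mathcal M}$, with $r_{\mathcal M}>0$.

Every compactly supported law satisfies (ii) with $d=d_m$ and $\psi(u)=r_{\mathcal M}u$, provided $d_m\geq 2$. A smaller $d$ describes measurements on a parametrized manifold. None of our methods uses $\psi$ or $\mu$.

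For $\xi\in\mathbb R^{d_a}$ define
$$J_\xi(a;m)=\tfrac12\|f(a)-m\|^2+\lambda\mathcal R(a)-\langle\xi,a\rangle,$$
and let $f_\xi^{-1}(m)$ be its lexicographically smallest minimizer over $\mathcal A$. The regularized data set is
$$\mathcal S_{\rm reg}=\{(m_i,\hat a_i):\hat a_i=f_\xi^{-1}(m_i),\ i=1,\dots,n\},$$
where the $m_i$ are i.i.d. copies of $m$. As in [1], the labels are global minimizers.

A *learner* is a measurable rule that builds a predictor $\phi$ from $\mathcal S_{\rm reg}$ and the values $f(\hat a_i)$, which the solver has already computed. It may know $\mathcal A,\mathcal R,\lambda,\xi$ and the law of $m$, but it has no other access to $f$. For an independent test measurement $m$, put
$$\operatorname{err}(\phi)=\|\phi(m)-f_\xi^{-1}(m)\|,\qquad \mathcal E_{\rm learning}=\mathbb E\operatorname{err}(\phi)^2 .$$

### 2.2 Regularization of the training data

Regularization alone does not guarantee learnability.

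**Theorem 1.** Let $\mathcal A=[-1,1]\times[0,1]$, $\lambda\mathcal R(a)=\frac12\|a\|^2$ and $\xi=0$, and let $m$ be uniform on $[0,1]^2$. Fix $n$ and a $C^\infty$ neighborhood of the map $(b,v)\mapsto(3-b^2,v)$. For every learner, this neighborhood contains an $f$ such that the minimizer is unique for almost every $m$, and $\mathbb E\operatorname{err}(\phi)^q\ge1/2$ for any prescribed $q\ge1$.

We therefore *tilt* the penalty. Let $g$ be a standard Gaussian vector in $\mathbb R^{d_a}$, independent of the measurements, and set $\xi=\tau g$ with $\tau>0$. The same $\xi$ is used for all training and test measurements. Probabilities include $\xi$ unless stated otherwise. Define
$$w=\mathbb E\max_{a\in\mathcal A}\langle g,a\rangle,\qquad \Gamma=r_fr_{\mathcal M},\qquad L=\sqrt{w\Gamma/\tau},\qquad q_*=\frac{2d}{d+1}.$$
Restricting the maximum to two points gives $D\le\sqrt{2\pi}\,w$. The number $L$ will take the place of the Lipschitz constant in [1].

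*Remark.* For $\mathcal R(a)=\frac12\|a-a_0\|^2$, the tilt replaces $a_0$ by $a_0+\xi/\lambda$, as in randomize-then-optimize sampling [12]. In general, $f_\xi^{-1}(m)$ minimizes (1) up to $\max_{a,a'}\langle\xi,a-a'\rangle$, simultaneously for all $m$. This tolerance has mean $2\tau w$. The classical convergence theory of (1) already allows a small tolerance of this kind [13].

*Remark.* A subset of an ellipsoid with semi-axes $\alpha_j$ has $w\le(\sum_j\alpha_j^2)^{1/2}$. Thus $w$ stays bounded over all Fourier truncations of a ball of $H^s(\mathbb T^k)$ with $s>k/2$, when errors are measured in $L^2$.

The tilt does not remove jumps. For example, take $\mathcal A=[-1,1]$, $f(a)=(3-a^2,a)$, $\lambda\mathcal R=a^2/2$ and $m^1\le1$. The minimizer is then $\operatorname{sign}(m^2+\xi)$, where $m^2$ is the second coordinate. What the tilt provides is global quadratic growth at most measurements.

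**Lemma 1.** Let $T$ be a compact metric space, and let $H:T\to\mathbb R$ and $\alpha:T\to\operatorname{conv}\mathcal A$ be continuous. Put $H_\xi=H-\langle\xi,\alpha\rangle$. Define the *growth constant* of $H_\xi$ as the least $\kappa\geq 0$ for which some minimizer $t^*$ satisfies
$$\|\alpha(t)-\alpha(t^*)\|^2\le\kappa\,\big(H_\xi(t)-H_\xi(t^*)\big)\quad\text{for all }t\in T,$$
and as $\infty$ if there is none. For $\xi=\tau g$ and $\kappa>0$, the growth constant exceeds $\kappa$ with probability at most $5w/(\tau\kappa)$.

*Remark.* This is a quantitative relative of Stegall's variational principle [14] and of the winner-gap bound of Beier and Vöcking [15]. The proof uses the sliding-paraboloid argument from elliptic regularity [16], applied to Gaussian measure.

### 2.3 Proposed method

Given a new measurement, we return the stored reconstruction with the smallest value of $J_\xi$. The scores
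$$S_i(m)=J_\xi(\hat a_i;m)-\tfrac12\|m\|^2$$
are affine in $m$ and known to the learner. To turn the rule into a ReLU network, fix $\eta>0$ and set
$$\pi_i=\sigma\Big(1-\frac{S_i-\min_jS_j}{\eta}\Big),\qquad R_i=\sigma\Big(1-\sum_{j\le i}\pi_j\Big),\qquad \phi_\eta=\sum_{i=1}^n(R_{i-1}-R_i)\,\hat a_i,$$
with $R_0=1$. A binary tree of gates $\min\{s,t\}=s-\sigma(s-t)$ computes the minimum. So $\phi_\eta$ has hidden width $O(n)$ and depth $O(\log 2n)$.

A best index has $\pi_i=1$, so $R_n=0$. Also $0\le R_{i-1}-R_i\le\pi_i$. Hence
$$\phi_\eta(m)\in\operatorname{conv}\{\hat a_i:S_i(m)\le\min_jS_j(m)+\eta\}.\tag{2}$$

This is the only property we use, and $\eta$ may depend on the data. By Lemma 1, each training label is almost surely the unique minimizer for its measurement. If $\eta$ is below every positive $S_j(m_i)-S_i(m_i)$, then $\phi_\eta$ interpolates $\mathcal S_{\rm reg}$. It is then a global minimizer of the DaROL training loss.

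## 3 Learning error analysis

Assumption 1 is in force throughout this section. Table 1 summarizes the results.

| Target | Mean error | Mean squared error |
|---|---|---|
| Lipschitz map, uniform measurements (classical) | $n^{-1/d}$ | $n^{-2/d}$ |
| Nonlinear Tikhonov, fixed penalty | no decay | no decay |
| Nonlinear Tikhonov, tilted penalty | $n^{-1/d}$ | $n^{-2/(d+1)}$ |

*Table 1: Minimax rates from $n$ exact labels.*

### 3.1 Approximation error

For $u\in\mathbb B$ define the normalized excess
$$\Delta_u(a)=\Gamma^{-1}\Big(J_\xi(a;\psi(u))-\min_{\mathcal A}J_\xi(\cdot\,;\psi(u))\Big).$$
We call $a$ a *minimizer at $u$* if $\Delta_u(a)=0$. Let $K(u)$ be the growth constant of $\Delta_u$, with $\alpha$ the identity. The tilt in $\Delta_u$ has size $\tau/\Gamma$, so Lemma 1 gives
$$\mathbb P(K(u)>\kappa)\le5L^2/\kappa.\tag{3}$$

**Theorem 2.** There is a measurable function $\Xi=\Xi(\xi)\in[0,\infty]$ with $\mathbb E\,\Xi\le5L$ such that the following holds for every $\xi$ and all $x,\kappa>0$. Let $u_1,\dots,u_k\in\mathbb B$. Let $a_i$ be a minimizer at $u_i$, and let $a_i'$ be a minimizer at some point of $\mathbb B$. Suppose that for every $i$:

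(i) $K(u_i)\le\kappa$;

(ii) $\|a_i'-a_i\|>x$;

(iii) $\Delta_{u_i}(a_i')\le2\Delta_{u_i}(a_j)$ for all $j<i$.

Then
$$k\le272\,\Xi\,(10/x)^d\,\kappa^{(d-1)/2}.\tag{4}$$

*Remark.* Think of $a_i'$ as a wrong prediction made after $a_1,\dots,a_{i-1}$ have been stored. Start with one reconstruction, and store the correct one whenever the rule errs by more than $x$ on $\{K\le\kappa\}$. Then (4) bounds the number of additions needed to reach accuracy $x$ on that whole set. The exponent $(d-1)/2$, in place of the usual covering exponent $d/2$, is what produces the optimal rate.

### 3.2 Generalization error

**Theorem 3.** If $0<\eta\le\Gamma n^{-2/d}$, then for all $x>0$,
$$\mathbb P\big(\operatorname{err}(\phi_\eta)>x\big)\le C\Big(\frac{L\,n^{-1/d}}{x}\Big)^{2d/(d+1)}.\tag{5}$$
In particular,
$$\mathbb E\operatorname{err}(\phi_\eta)\le CL\,n^{-1/d},\qquad \mathcal E_{\rm learning}\le Cd\,L^{q_*}(D/n)^{2/(d+1)}.$$

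*Remark.* The bounds do not involve $d_a$, $d_m$, $\lambda$, $\mathcal R$, $\mu$ or the modulus of continuity of $f$. The exponent $2/(d+1)$ is also that of the volume missed by a random polytope in a smooth convex body [17].

**Corollary 1.** Take $\eta$ as in Theorem 3. For Lebesgue almost every fixed $\xi$, the learning error of $\phi_\eta$, averaged over the measurements only, is $O(n^{-2/(d+1)}\log^2n)$. In particular, for $\lambda>0$ this rate holds for ordinary Tikhonov regularization with penalty $\frac12\|a-a_0\|^2$, for almost every $a_0$.

The values $f(\hat a_i)$ can be dispensed with at a small statistical cost.

**Theorem 4.** Put $\nu=n/(d_m\log2n)$. There is a predictor $\phi$, computed from $\mathcal S_{\rm reg}$ and $D$ alone, with
$$\mathbb E\operatorname{err}(\phi)\le C\big(L\nu^{-1/d}+D/\nu\big),\qquad \mathcal E_{\rm learning}\le C\big(d\,L^{q_*}(D/\nu)^{2/(d+1)}+D^2/\nu\big).$$

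*Remark.* This predictor fits the affine scores to the data. We make no claim about the cost of computing it.

### 3.3 Lower bound

**Theorem 5.** For each $d\ge2$ there is $c_d>0$ with the following property. Let $m$ be uniform on $[0,1]^d$, and let $n\ge1$, $0<\tau\le1$ and $0<x\le1/500$. There exist a rectangle $\mathcal A\subset[0,1]^2$, a positive definite quadratic form $\mathcal R$, and a finite family of Lipschitz forward maps bounded by $2d+13$, such that every learner satisfies
$$\mathbb P\big(\operatorname{err}(\phi)>x\big)\ge c_d\min\Big\{1,\Big(\frac{\tau^{-1/2}n^{-1/d}}{x}\Big)^{2d/(d+1)}\Big\}$$
for some member of the family.

**Corollary 2.** Let $0<\tau\le1$, $n\ge\tau^{-d/2}$, and $0<q\ne q_*$. Over all problems satisfying Assumption 1 with $w\le1$, $r_f=2d+13$ and $r_{\mathcal M}=\sqrt d$,
$$\inf_{\text{learners}}\ \sup_{\text{problems}}\ \mathbb E\operatorname{err}(\phi)^q\asymp\big(\tau^{-1/2}n^{-1/d}\big)^{\min\{q,\,q_*\}},$$
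with constants depending only on $d$ and $q$.

*Remark.* So the jumps do not affect the rate for moments below $q_*$, and they determine it above $q_*$. In Theorem 5, the condition number of $\mathcal R$ and the Lipschitz constants of the forward maps grow with $n$. We do not exclude a faster rate on smaller classes, such as problems with the isotropic penalty $\|a\|^2$.

## 4 Appendix

### 4.1 Proof of Theorem 1

Let $\chi$ be smooth, positive on $(0,1)$ and zero elsewhere. Put $N=2n$. For signs $s=(s_0,\dots,s_{2N-1})$ define
$$\chi_s(v)=\epsilon\sum_ks_k\,\chi(2Nv-k),\qquad f_s(b,v)=\big(3-b^2-b\chi_s(v),\,v\big).$$
The function $\bar\chi=|\chi_s|$ is smooth and independent of $s$. For small $\epsilon>0$, all $f_s$ lie in the given neighborhood and $\bar\chi<1/2$. The first coordinate of $f_s-m$ then exceeds $1/2$.

For fixed $v$ and $\beta=|b|$, the functional is smallest when $b\chi_s(v)\ge0$, and strictly so if $\beta\chi_s(v)\ne0$. With this choice of sign, its derivative in $\beta>0$ is
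$$-(3-\beta^2-\beta\bar\chi-m^1)(2\beta+\bar\chi)+\beta<0.$$
Hence $|b|=1$ at a minimizer, and $v$ minimizes
$$\tfrac12(2-\bar\chi(v)-m^1)^2+\tfrac12(v-m^2)^2+\tfrac12v^2 .$$

For small $\epsilon$ this function is strictly convex, uniformly in $m$. At multiples of $1/(2N)$ its derivative is $2v-m^2$. So if $k/N<m^2<(k+1)/N$, the minimizer is unique, with $k<2Nv<k+1$ and $b=s_k$. Neither $v$ nor $f_s(b,v)$ depends on $s$.

Now draw the signs uniformly. With probability $(1-1/N)^n\ge1/2$, no training measurement lies in the strip that contains the test measurement. On this event the sign of that strip is independent of everything the learner sees. The conditional mean of $\operatorname{err}(\phi)^q$ is then at least $1$. Some choice of $s$ therefore has $\mathbb E\operatorname{err}(\phi)^q\ge1/2$. ∎

### 4.2 Proof of Lemma 1

By compactness of $T$, the defining inequality passes to limits. So the least $\kappa$ exists. For the same reason, the growth constant is jointly lower semicontinuous in $\xi$ and in any parameter on which $H$ depends continuously. In particular, it is measurable.

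Translating $\mathcal A$ changes neither $w$ nor the growth constant. We may thus assume $0\in\mathcal A$, so that $\|\alpha\|^2\le D^2\le2\pi w^2$.

For $\zeta\in\mathbb R^{d_a}$, let $t_\zeta$ minimize $H_{\tau\zeta}-\|\alpha\|^2/\kappa$. Choose it so that $b(\zeta)=\alpha(t_\zeta)$ is lexicographically smallest; then $b$ is Borel. Put
$$\beta=\frac2{\tau\kappa},\qquad \Phi(\zeta)=\zeta+\beta\,b(\zeta).$$
For every $t\in T$, writing $b=b(\zeta)$,
$$H_{\tau\Phi(\zeta)}(t)-H_{\tau\Phi(\zeta)}(t_\zeta)\ge\frac{\|\alpha(t)\|^2-\|b\|^2-2\langle b,\alpha(t)-b\rangle}{\kappa}=\frac{\|\alpha(t)-b\|^2}{\kappa}.$$
Thus $\Phi$ maps into the set $\Omega$ of those $\zeta'$ for which $H_{\tau\zeta'}$ has growth constant at most $\kappa$.

Adding the optimality inequalities at $\zeta$ and $\zeta'$ gives $\langle b(\zeta)-b(\zeta'),\zeta-\zeta'\rangle\ge0$. Hence $\|\Phi(\zeta)-\Phi(\zeta')\|\ge\|\zeta-\zeta'\|$. The inverse of $\Phi$ is therefore $1$-Lipschitz on the range of $\Phi$, so $|\Phi^{-1}(E)|\le|E|$ for Borel sets $E$. It follows that $\int F\circ\Phi\le\int F$ for all Borel $F\ge0$.

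Take $F$ to be the standard Gaussian density times $\mathbf 1_\Omega$. Using Jensen's inequality,
$$\mathbb P(g\in\Omega)\ge\mathbb E\exp\Big(-\beta\langle g,b(g)\rangle-\tfrac12\beta^2\|b(g)\|^2\Big)\ge\exp(-\beta w-\pi\beta^2w^2).$$
If $\beta w\le2/5$, this gives
$$\mathbb P(g\notin\Omega)\le\beta w(1+2\pi/5)\le\tfrac52\beta w=\frac{5w}{\tau\kappa}.$$
Otherwise the claimed bound exceeds $1$. ∎

### 4.3 Proof of Theorem 2

We first pass to a convex problem. We then attach disjoint tubes to the errors, and show that each tube uses a definite share of one integral. The coordinates $u+y$ below are Minty's [18]. Packing in such coordinates is in the spirit of Dudley's approximation of convex bodies [19].

**Convex lifting.** Put
$$h(a,u)=\Gamma^{-1}\Big(\tfrac12\|f(a)\|^2+\lambda\mathcal R(a)-\langle f(a),\psi(u)\rangle\Big)-\tfrac12\|u\|^2 .$$
The $u$-gradient of the first term is bounded by $1$ and is $1$-Lipschitz. So $h(a,\cdot)$ is concave on $\mathbb B$, and $\|\nabla_uh\|\le2$.

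For $a\in\mathcal A$ and $v\in\mathbb B$, record the tangent plane at $v$ as
$$t(a,v)=(a,y,c),\qquad y=-\nabla_uh(a,v),\qquad c=h(a,v)+\langle y,v\rangle .$$
Let $T$ be the convex hull of all these triples. It is compact, it does not depend on $\xi$, and $\|y\|\le2$ on it. For $t=(a,y,c)\in T$ and $u\in\mathbb R^d$ put
$$\ell_u(t)=c-\langle y,u\rangle-\Gamma^{-1}\langle\xi,a\rangle,\qquad G_u(t)=\ell_u(t)-\min_T\ell_u .$$

The function $G_u$ is affine and nonnegative on $T$. A concave function is the minimum of its tangent planes, so
$$G_u(t(a,u))=\Delta_u(a)\le G_u(t(a,v))\qquad(a\in\mathcal A,\ u,v\in\mathbb B).\tag{6}$$
For $t,t'\in T$ with middle components $y,y'$, expanding the definitions gives
$$\langle u-v,y-y'\rangle=G_u(t')-G_u(t)+G_v(t)-G_v(t').\tag{7}$$
Let $a,a'$ be minimizers at $u,v\in\mathbb B$. Applying (6) and (7) to $t(a,u)$ and $t(a',v)$ gives
$$\Delta_u(a')\le\|u-v\|\,\|y-y'\|\le8.\tag{8}$$

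**Definition of $\Xi$.** For $z\in\mathbb R^d$ put $Q_z(t)=\ell_z(t)+\frac12\|y\|^2$. For every $u$,
$$Q_z(t)=\ell_u(t)+\tfrac12\|u+y-z\|^2-\tfrac12\|z-u\|^2.$$
Consequently,
$$Q_z(t)-\min_TQ_z\le G_u(t)+\tfrac12\|u+y-z\|^2.\tag{9}$$

Let $\Lambda(z)$ be the growth constant of $Q_z$ on $T$, with $\alpha(t)=a$. Lemma 1 gives $\mathbb P(\Lambda(z)>r^2)\le5L^2/r^2$. Integrating in $r$ gives $\mathbb E\sqrt{\Lambda(z)}\le2\sqrt5\,L\le5L$. We define $\Xi$ as the average of $\sqrt\Lambda$ over $5\mathbb B$.

**Disjoint tubes.** By (i) and (ii), $\Delta_{u_i}(a_i')>x^2/\kappa$. Split the indices into classes according to
$$s^2\le\Delta_{u_i}(a_i')<4s^2,\qquad s=2^lx/\sqrt\kappa,\quad l=0,1,\dots$$
Fix a nonempty class. By (8), $s<3$.

For $i$ in the class and $0\le\theta\le1/34$, put
$$t_i^\theta=(a_i^\theta,y_i^\theta,c_i^\theta)=(1-\theta)\,t(a_i,u_i)+\theta\,t(a_i',u_i),\qquad z_i^\theta=u_i+y_i^\theta .$$
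By (6),
$$G_{u_i}(t_i^\theta)=\theta\,\Delta_{u_i}(a_i')\le\tfrac2{17}s^2.\tag{10}$$
If $j<i$ is in the same class and $0\le\theta'\le1/34$, then (6) and (iii) give
$$G_{u_i}(t_j^{\theta'})\ge\tfrac{33}{34}\Delta_{u_i}(a_j)\ge\tfrac{33}{68}s^2 .$$
Insert these bounds in (7), and drop the nonnegative term $G_{u_j}(t_i^\theta)$:
$$\langle u_i-u_j,\,y_i^\theta-y_j^{\theta'}\rangle\ge\big(\tfrac{33}{68}-\tfrac4{17}\big)s^2=\tfrac14s^2 .$$

Since $\|p+p'\|^2\ge4\langle p,p'\rangle$ for all vectors, we get $\|z_i^\theta-z_j^{\theta'}\|\ge s$. Let $V_i$ be the open $s/2$-neighborhood of the segment $\{z_i^\theta:0\le\theta\le1/34\}$. Within the class, the tubes $V_i$ are pairwise disjoint. They lie in $5\mathbb B$, because $\|z_i^\theta\|\le3$ and $s<3$.

**Integral over a tube.** Let $N$ be the least positive integer such that the $i$th segment has length at most $Ns$. Then $V_i$ contains $N$ disjoint open balls of radius $s/2$.

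Given $z\in V_i$, choose $\theta$ with $\|z-z_i^\theta\|<s/2$. Then choose $\theta'\in[0,1/34]$ with $|\theta-\theta'|=1/(68N)$, so that $\|z-z_i^{\theta'}\|<s$. By (9) and (10), both $t_i^\theta$ and $t_i^{\theta'}$ minimize $Q_z$ up to $s^2$. The definition of $\Lambda(z)$ now gives
$$\frac{x}{68N}\le\|a_i^\theta-a_i^{\theta'}\|\le2s\sqrt{\Lambda(z)} .$$
On integrating, the factor $N$ cancels:
$$\int_{V_i}\sqrt\Lambda\ \ge\ |\mathbb B|\,(s/2)^d\,\frac{x}{136\,s}.$$

The class therefore has at most $136\,\Xi\,10^ds^{1-d}/x$ members. Summing over $l$, with $\sum_l2^{-l(d-1)}\le2$, proves (4). ∎

### 4.4 Proofs of Theorem 3 and Corollary 1

For $x,\nu>0$ put
$$p=(L\nu^{-1/d}/x)^{q_*},\qquad\kappa=L^2/(100p).$$
Then $(L/x)^d=\nu p^{(d+1)/2}$. With this choice, (3) and (4) become
$$\mathbb P(K(u)>\kappa)\le500p,\qquad k\le2720\,(\Xi/L)\,\nu p.\tag{11}$$
The last bound has mean at most $13600\,\nu p$.

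For Theorem 3, take $\nu=n$. We may assume $x\ge Ln^{-1/d}$, since otherwise (5) is trivial. Because $q_*<2$, we then have $x^2/\kappa\ge100\,n^{-2/d}$.

Regard the test point as the last of $n+1$ i.i.d. points $u_i$, with labels $\hat a_i$. Call $i$ *bad* if $K(u_i)\le\kappa$ and some $j\ne i$ satisfies
$$\|\hat a_j-\hat a_i\|>x,\qquad\Delta_{u_i}(\hat a_j)\le\min_{l\ne i}\Delta_{u_i}(\hat a_l)+n^{-2/d}.$$
For such a pair, $\Delta_{u_i}(\hat a_j)>x^2/\kappa\ge2n^{-2/d}$. Hence
$$\Delta_{u_i}(\hat a_j)\le2\min_{l\ne i}\Delta_{u_i}(\hat a_l).$$
So the bad points, in any order, satisfy the hypotheses of Theorem 2 with $a_i'=\hat a_j$.

If $\operatorname{err}(\phi_\eta)>x$, then one of the labels in (2) is farther than $x$ from $\hat a_{n+1}$. So either $K(u_{n+1})>\kappa$, or $n+1$ is bad. Given $\xi$, the points are exchangeable, and (11) yields
$$\mathbb P\big(\operatorname{err}(\phi_\eta)>x\mid\xi\big)\le\mu\{K>\kappa\}+2720\,(\Xi/L)\,p.\tag{12}$$
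Taking expectations proves (5) with $C=14100$.

For the moment bounds, use
$$\mathbb E\operatorname{err}^q=\int_0^Dqx^{q-1}\,\mathbb P(\operatorname{err}>x)\,dx .$$
For $q=1$, split the integral at $Ln^{-1/d}$ and use $q_*\ge4/3$. For $q=2$, integrate (5) directly and use $2-q_*=2/(d+1)$.

For Corollary 1, take $\tau=1$. By (3), the sum $\sum_{j\ge1}j^{-2}2^j\mu\{K>2^j\}$ has finite mean, and so does $\Xi$. Both are therefore finite for almost every $\xi$. For such $\xi$ there is a finite $C_\xi$ with
$$\mu\{K>\kappa\}\le C_\xi\,\kappa^{-1}\log^2(2+\kappa)\quad\text{for all }\kappa>0.$$
For $Ln^{-1/d}\le x\le D$ we have $\kappa=O(n)$. So the right side of (12) is $O(p\log^2n)$, uniformly in this range of $x$. Integrate as before. ∎

### 4.5 Proof of Theorem 4

We use Theorem 2 to compress the sample, in the spirit of [21], and symmetrize as in [20]. We then combine scales by a rule of Lepskii type [22].

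**One scale.** A *$k$-selector* consists of $k$ training labels and $k$ affine functions on $\mathbb R^{d_m}$. At $m$ it returns the label of the first function with the smallest value. Fix $x>0$, and say that a selector *misses* $m$ if its error there exceeds $x$. Among all selectors with $1\le k\le n$, choose measurably one that minimizes
$$\mathcal C=(\text{fraction of training points missed})+12k/\nu .$$

We first bound $\min\mathcal C$. Start with the list consisting of the first training point, and use the true scores $S_i$. While some training point with $K(u_i)\le\kappa$ is missed, append it to the list. A listed point with $K(u_i)\le\kappa$ is never missed, since its minimizer is unique. So the process stops with $k\le n$.

The appended points satisfy the hypotheses of Theorem 2, with $a_i'$ the wrong prediction. The final selector misses only training points with $K(u_i)>\kappa$. With $p$ and $\kappa$ as in (11), we obtain
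$$\mathbb E\min\mathcal C\le500p+12(1+13600\,\nu p)/\nu.\tag{13}$$

Next add $n$ independent test points. Let $\mathcal P_k\subset\{0,1\}^{2n}$ be the set of miss patterns of $k$-selectors whose labels may come from all $2n$ points.

The choices made by a selector are determined by the signs of at most $nk^2$ linear forms in its $k(d_m+1)$ coefficients. In general, $M$ linear forms on $\mathbb R^P$ have at most $\sum_{i\le P}2^i\binom Mi\le(2M+1)^P$ sign vectors. This follows by induction, since a new hyperplane splits only the faces that it meets, each into at most three. Therefore, for $k\le n$,
$$|\mathcal P_k|\le(2n)^k(3n^3)^{2kd_m}\le2^{-k}(2n)^{8kd_m}=2^{-k}e^{8kn/\nu}.$$

For a pattern $b$ put $X(b)=\sum_{i\le n}(b_{n+i}-2b_i)$. Swap points $i$ and $n+i$ independently with probability $1/2$. This preserves the law of the sample and acts on the patterns by the same swaps. Since $\frac12(e^{1/3}+e^{-2/3})<1$, the average of $e^{X(b)/3}$ over the swaps is at most $1$ for each $b$. Hence
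$$\mathbb E\sum_{k=1}^n\sum_{b\in\mathcal P_k}\exp\big(X(b)/3-8kn/\nu\big)\le1 .$$

By Jensen's inequality, the chosen selector has $\mathbb E[X-24kn/\nu]\le0$. Its probability of missing a test point is thus at most $2\,\mathbb E\min\mathcal C$. By (13), this is at most
$$C\big((L\nu^{-1/d}/x)^{q_*}+1/\nu\big).\tag{14}$$

**All scales.** Let $x_j=2^{-j}D$ for $0\le j\le j_*=\lceil\log_2n\rceil$. Put $\phi^{(0)}=\hat a_1$, and for $j\ge1$ let $\phi^{(j)}$ be the selector chosen at scale $x_j$. At $m$, return $\phi^{(j)}(m)$ for the largest $j\le j_*$ such that
$$\|\phi^{(l)}(m)-\phi^{(l-1)}(m)\|\le3x_l\quad\text{for }1\le l\le j .$$

Suppose that none of $\phi^{(1)},\dots,\phi^{(j)}$ misses $m$ at its own scale. Then the returned index is at least $j$, and the error is at most $x_j+3\sum_{l>j}x_l\le4x_j$. Considering the first scale at which a miss occurs gives
$$\mathbb E\operatorname{err}(\phi)^q\le(4D/n)^q+\sum_{j=1}^{j_*}(8x_j)^q\,\mathbb P(\phi^{(j)}\text{ misses}).$$
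Insert (14) and sum the geometric series for $q=1$ and $q=2$. For $q=1$, bound the probability by $1$ when $x_j<L\nu^{-1/d}$. ∎

### 4.6 Proofs of Theorem 5 and Corollary 2

We build a weighted Voronoi diagram with many optional thin cells. The tilt translates these cells without changing their shape. We then realize the diagram as a Tikhonov problem. Constants $c_d>0$ may change from line to line.

**Sites.** Put
$$\omega=\sqrt\tau,\qquad\rho=5x\omega\le\omega/100,\qquad s=\tfrac12\min\{\rho,(\rho/n)^{1/(d+1)}\}.$$
Let $Z(t)=\operatorname{dist}(t/\omega,2\mathbb Z)\in[0,1]$. This function is affine, with slope $\pm1/\omega$, on each interval $I_j=[j\omega,(j+1)\omega]$.

There are two kinds of sites $y=(y^1,y')\in[0,1]^d$, each with an offset $\gamma_y$.

- A *main site* has $y^1\in\rho\mathbb Z$, and $y'$ in a fixed finite $s/10$-net of $[0,1]^{d-1}$. Its offset is $0$.
- An *optional site* has $y^1\in\rho(\mathbb Z+\frac12)$ in the middle third of some $I_j\subset[0,1]$, and $y'\in3s\mathbb Z^{d-1}\cap[\frac13,\frac23]^{d-1}$. Its offset is $(\rho^2-s^2)/8$.

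There are at least $c_d/(\rho s^{d-1})$ optional sites. We work on the event $\|\xi\|\le\tau/100$, where $\xi\in\mathbb R^2$. Its probability is a positive absolute constant. Define the cost of a site by
$$P_y(m)=\tfrac12\|m-y\|^2+\gamma_y-\xi^1Z(y^1).$$

**Realization.** Let $\epsilon=s^2/200$, and set
$$\mathcal A=[0,1]\times[0,\epsilon],\qquad\lambda\mathcal R(b,\zeta)=b^2+4\zeta^2/\epsilon^2 .$$
On each vertical segment of $\mathcal A$, the function $\lambda\mathcal R$ takes all values in $[1,4]$. We can therefore choose distinct points $a_y\in\mathcal A$ with first coordinate $Z(y^1)$ and
$$|\lambda\mathcal R(a_y)-(3-2y^1+\gamma_y)|\le\epsilon .$$

Choose a Lipschitz map $f_0:\mathcal A\to[0,1]^d+2e_1$ with $f_0(a_y)=y+2e_1$ for all sites. Its functional $J^0_\xi$ satisfies
$$|J_\xi^0(a_y;m)-(P_y(m)+5-2m^1)|\le2\epsilon=s^2/100.\tag{15}$$
For $m\in[0,1]^d$ and $\|\xi\|\le1$, the oscillation of $J^0_\xi$ over $\mathcal A$ is less than $d+11$. Its Lipschitz constant in $a$ is less than some fixed $M$.

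Let $F$ consist of the points $a_y$ for all main sites and for any subset of the optional sites. Define
$$f_F(a)=f_0(a)+\min\{M\operatorname{dist}(a,F),\,d+11\}\,e_1 .$$
Then $f_F$ is Lipschitz and $\|f_F\|\le2d+13$. The first coordinate of $f_0-m$ is at least $1$. So the added term raises the functional by at least $\min\{M\operatorname{dist}(a,F),d+11\}$.

All minimizers for $f_F$ therefore lie in $F$, where $f_F=f_0$. By (15), a site cannot give a minimizer if another present site has cost lower by more than $s^2/50$.

**Thin cells.** Fix an optional site $y$ with $y^1\in I_j$. Let $\theta$ be $\xi^1$ times the slope of $Z$ on $I_j$, so that $|\theta|\le\omega/100$. For all sites $\tilde y$ with $\tilde y^1\in I_j$, the cost equals
$$\tfrac12\|m+\theta e_1-\tilde y\|^2+\gamma_{\tilde y}$$
up to a common term.

Write $m+\theta e_1-y=(v,v')$, and let $\delta\le s/10$ be the distance from $m'$ to the net. Let $\bar P(m)$ be the least cost of a main site with first coordinate $y^1\pm\rho/2$. Expanding the squares gives
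$$P_y(m)-\bar P(m)=\tfrac12\big(\rho|v|+\|v'\|^2\big)-\tfrac18s^2-\tfrac12\delta^2.\tag{16}$$

Define
$$U_y=\{m:\rho|v|+\|v'\|^2\le s^2\},\qquad W_y=\{m:\rho|v|+\|v'\|^2\le s^2/8\}.$$
Their volumes satisfy
$$|U_y|\le2^ds^{d+1}/\rho\le\frac1{2n},\qquad |W_y|\ge c_ds^{d+1}/\rho.$$
By (16), $a_y$ is never a minimizer outside $U_y$. So outside $U_y$, neither the label nor its forward value depends on whether $y$ is present.

On $U_y$ we have $|v|\le\rho/4$ and $\|v'\|\le s$. Hence the sets $U_y$ over the same $I_j$ are disjoint. On $W_y$ we have $|m^1-y^1|\le\omega/50$. It follows that all the sets $W_y$ are disjoint and lie in $[0,1]^d$.

Now let $m\in W_y$. We compare $y$ with the three kinds of competitors.

- A site with first coordinate outside $I_j$ has cost at least $\frac12(\omega/3-\omega/50)^2-\tau/100>\tau/30$. On the other hand, $\bar P(m)\le\frac12(\omega/40)^2+s^2/200+\tau/100<\tau/50$. So such a site gives no minimizer.
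- Another optional site $\tilde y$ over $I_j$ gives no minimizer, because $m\notin U_{\tilde y}$.
- Since $|v|\le\rho/2$, every main site over $I_j$ has cost at least $\bar P(m)$. By (16), $\bar P(m)\ge P_y(m)+s^2/16$.

So on $W_y$ the label is $a_y$ if $y$ is present. Otherwise it comes from a main site over $I_j$. The first coordinates of these two labels differ by at least $\rho/(2\omega)>2x$.

**Testing.** Include each optional site independently with probability $1/2$. Condition on $\xi$ and on a test point in $W_y$. With probability at least $1/2$, no training measurement lies in $U_y$. The learner's input is then the same whether or not $y$ is present, so its error exceeds $x$ with conditional probability at least $1/2$.

Summing over $y$ and averaging over $\xi$ gives
$$\mathbb P(\operatorname{err}(\phi)>x)\ge c_d\,(s/\rho)^2\ge c_d\min\{1,(n\rho^d)^{-2/(d+1)}\}.$$
The same bound holds for some fixed $F$. Substituting $\rho=5x\sqrt\tau$ proves Theorem 5.

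For Corollary 2, put $\varepsilon=\tau^{-1/2}n^{-1/d}\le1$. The upper bound follows by integrating (5) over $x\le D\le\sqrt{2\pi}$, using the trivial bound for $x<\varepsilon$. The problems just constructed have $w\le1$ and satisfy Assumption 1 with $\psi(u)=\sqrt d\,u$. The lower bound follows from Theorem 5, with $x=\varepsilon/500$ if $q<q_*$ and $x=1/500$ if $q>q_*$. ∎
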